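# Updating beliefs a little at a time

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fagin and Halpern's conditional belief depends on the order in which observations are processed, because each update discards information. We determine how much is discarded over a long sequence of updates. For a belief function, the outcome is described exactly by a priority queue, and it lies within an explicit error of an order-free fixed point. For atomless belief functions, and more generally atomless convex capacities, the dependence on order vanishes as the steps become small. The limit is a new updating rule. It commutes, and it is the most informative rule that is both path independent and faithful to Bayesian conditioning. It also has a sharp threshold: once the total plausibility of what has been ruled out exceeds 1, the plausibility of every remaining possibility is bounded away from zero.

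## 1 Introduction

What is left of an agent's beliefs if the evidence reaches her a little at a time? A Bayesian ends where she would have ended had it come all at once. An agent who keeps only a belief function, and updates it by the lower-envelope rule of Fagin and Halpern [FH90], does not. Each update replaces a set of conditional probabilities by its envelope, and the next update starts from everything consistent with that envelope. As [FH90] points out, such updates fail to commute.

Earlier work has concentrated on when this loss is absent, or on how to avoid it. Jaffray [Jaf92] characterizes the restricted circumstances in which the rule commutes, and [CGJ11, EGL09] identify capacities whose updates lose nothing. Chrisman [Chr95] avoids the loss by storing more than the current envelope. Grove and Halpern [GH98] study commutativity as a postulate for an agent who stores a whole set of probabilities. Dempster's conditioning [Sha76] commutes and stores a single belief function, but it can assert bounds that some of the conditional probabilities violate.

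We ask instead how large the loss is, and in particular what happens as the number of steps grows. One might expect all information to leak away, or the result to depend hopelessly on the order. In general neither happens. Suppose that $Bel(A)$ is the probability that a random finite set $F\subseteq[0,1]$ lies in $A$, where the points of $F$ have atomless distributions and $|F|$ is bounded. If the agent learns $C$ in small steps, then in whatever order she does so, her belief in $A\subseteq C$ tends to the solution of

$$q=\mathbb E\left[\mathbf 1\{F\cap C\subseteq A\}\;q^{|F\setminus C|}\right],$$

provided that $Pl(C\setminus A)>0$. This is the equation of a branching process. We show that it defines the best commuting rule available to an agent who stores one envelope and wants her bounds to remain valid. To our knowledge, neither the limit nor an optimal rule of this kind has been identified before.

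In Section 2 we treat finitely many updates. In Section 3 we pass to the limit, prove that the resulting rule is optimal, and locate its threshold. Section 4 discusses what the results do and do not cover. The appendix contains the estimate needed for convex capacities that are not belief functions.

## 2 Updating in stages

Fix an algebra of subsets of $S$, called *events*. All partitions are finite partitions into events, and probability functions are finitely additive. A *capacity* is a monotone function $v$ on events with $v(\emptyset)=0$ and $v(S)=1$. It is *convex* if $v(A\cup B)+v(A\cap B)\ge v(A)+v(B)$ for all $A,B$.

A capacity $Bel$ is a *belief function* if, on each finite subalgebra, $Bel(A)=\mathbb P(F\subseteq A)$ for some random nonempty event $F$, the *focal set*. Its plausibility function is $Pl(A)=1-Bel(\overline A)$. Belief functions are convex. We call $Pr$ *consistent with* $v$ if $Pr\ge v$.

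For convex $v$ with $v(B)>0$, the update of [FH90] is

$$v_B(A)=\frac{v(A\cap B)}{1-v(A\cup\overline B)+v(A\cap B)}.\tag{1}$$

By convexity, the denominator lies between $v(B)$ and 1. We use two known facts [Wal81, FH90, Jaf92, SW92].

**F1.** $v_B(A)$ is the infimum of $Pr(A|B)$ over all $Pr$ consistent with $v$.

**F2.** $v_B$ is a convex capacity, and it is a belief function if $v$ is.

Say that $w$ is *carried by* $B$ if $w(A)=w(A\cap B)$ for all $A$. The update $v_B$ is carried by $B$. If $w$ is carried by $B$, then (1) gives $w_B=w$ and $w_E=w_{E\cap B}$. So nothing is lost by assuming that successive observations are nested.

Let $v(C)>0$. A *chain to $C$* is a sequence $\rho$ of events $S=B_0\supseteq B_1\supseteq\dots\supseteq B_n=C$. Its *layers* $L_i=B_{i-1}\setminus B_i$ form a partition $\pi$ of $\overline C$. We write $v_\rho$ for the result of updating by $B_1,\dots,B_n$ in turn. Each step is defined, since updating by a superset of $C$ cannot lower the value of $C$.

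For belief functions, $v_\rho$ has an exact description. Work in a finite subalgebra containing the events of interest, and let $F_1,F_2,\dots$ be independent copies of $F$. Put $V_t=\{i:F_t\cap L_i\neq\emptyset\}$. We keep a queue of layers, with no repetitions. Starting from $R_1=\emptyset$, let $Q_t=R_t\cup V_t$, and let $R_{t+1}$ be $Q_t$ with its least element, if any, deleted. Let $T$ be the first time that $Q_t$ is empty. It is almost surely finite, because $n+1$ consecutive draws inside $C$ empty the queue.

**Theorem 2.1:** *For $A\subseteq C$,*

$$Bel_\rho(A)=\mathbb P\big(F_t\cap C\subseteq A\text{ for all }t\le T\big).$$

**Proof:** First consider one update, by $B$. Draw focal sets until one falls inside $B$, and intersect the union of the draws with $B$. The result lies in $Y\subseteq B$ with probability

$$\sum_{j\ge0}\big(Bel(Y\cup\overline B)-Bel(Y)\big)^jBel(Y)=Bel_B(Y).\tag{2}$$

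(This is a probabilistic reading of the mass formulas in [FH90, Jaf92].)

Let $T_k$ be the first time that $Q_t$ misses $\{1,\dots,k\}$, so $T_0=1$ and $T_n=T$. We show by induction that $(F_1\cup\dots\cup F_{T_k})\cap B_k$ is a focal set for the belief function reached after $k$ updates. This is clear for $k=0$.

The part of the queue in $\{1,\dots,k-1\}$ evolves without reference to the rest. The times at which it is empty therefore cut the draws into independent blocks, each distributed as $F_1,\dots,F_{T_{k-1}}$. The index $k$ can be deleted only at the end of a block, and is always deleted then if present. Hence $T_k$ is the end of the first block in which no draw meets $L_k$. Now apply (2), with $B=B_k$, to the unions of the blocks intersected with $B_{k-1}$. ∎

The order of the layers matters only because a layer that is already waiting is not entered again. Without such collisions the queue would explore a branching process, as in Kendall's analysis of busy periods [Ken51]. We now make this comparison quantitative.

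Let $v$ be convex, fix $A\subseteq C$, and put

$$\kappa=1-v(A\cup\overline C).$$

For a belief function, $\kappa=Pl(C\setminus A)$. If $\kappa=0$, repeated use of (1) gives $v_\rho(A)=1$, so assume that $\kappa>0$. For $J\subseteq\{1,\dots,n\}$ let

$$g(J)=v\Big(A\cup\bigcup_{i\in J}L_i\Big),\qquad \Delta_ig(J)=g(J\cup\{i\})-g(J\setminus\{i\}).$$

Write $\mathbb E_z$ for expectation when each index belongs to $J$ independently with probability $z$. Define

$$\phi_\pi(z)=\mathbb E_z\,g,\qquad \sigma_\pi=\max_i\int_0^1\mathbb E_z\,\Delta_ig\;dz.$$

Thus $\phi_\pi$ is the diagonal of Owen's multilinear extension of $g$, and $\sigma_\pi$ is the largest Shapley value of a layer [Owe72]. Neither depends on the order of the layers.

The function $\phi_\pi$ is nondecreasing. It is also convex, since $\phi_\pi''=\sum_{i\ne j}\mathbb E_z\Delta_i\Delta_jg\ge0$. As $\phi_\pi(1)=1-\kappa<1$, it has a unique fixed point $q_\pi$ in $[0,1]$, and $\phi_\pi(z)\le z$ exactly when $z\ge q_\pi$. By comparison, the one-step value $v_C(A)$ is the fixed point of the chord joining the endpoints of $\phi_\pi$.

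For a belief function, call $F$ *good* if $F\cap C\subseteq A$, and let $V$ be the set of indices of the layers that it meets. Then

$$\phi_\pi(z)=\mathbb E\big[\mathbf 1_{\rm good}\,z^{|V|}\big],\qquad \sigma_\pi=\max_i\mathbb E\Big[\frac{\mathbf 1\{F\text{ good},\ i\in V\}}{|V|}\Big]\le\max_iPl(L_i).$$

So $q_\pi$ is the probability that the following tree is finite and entirely good: each node draws a focal set, and has one child for each layer that the set meets.

**Theorem 2.2:** *Let $v$ be convex and $\kappa>0$. For every chain $\rho$ to $C$ whose layers form the partition $\pi$, in any order,*

$$q_\pi\le v_\rho(A)\le q_\pi+\sqrt{2\sigma_\pi/\kappa^3}.$$

*If $v$ is a belief function, then also $v_\rho(A)\le q_\pi+\sigma_\pi/\kappa$.*

**Proof:** The first assertion is proved in the appendix. Here we treat belief functions. Write $u=Bel_\rho(A)$, $q=q_\pi$ and $\sigma=\sigma_\pi$. If $q=0$, then $Bel(A)=0$ and $u=0$, so assume that $q>0$.

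Let $\theta$ be the smaller of $T$ and the time of the first bad draw. Each draw is bad with probability $\kappa$, so Theorem 2.1 gives

$$1-u=\sum_{t\ge1}\kappa\,\mathbb P(\theta\ge t)=\kappa\,\mathbb E\theta.$$

Put $M_0=q$ and $M_t=q^{|Q_t|}\mathbf 1\{F_1,\dots,F_t\text{ good}\}$. Then $\mathbb EM_\theta=u$. On the event $\theta\ge t$ we have $M_{t-1}=q^{|R_t|+1}=q^{|R_t|}\phi_\pi(q)$. It follows that

$$u-q=\mathbb E\sum_{t\le\theta}d(R_t),\qquad d(R)=\mathbb E\Big[\mathbf 1_{\rm good}\big(q^{|R\cup V|}-q^{|R|+|V|}\big)\Big]\ge0.\tag{3}$$

In particular $u\ge q$.

For $x\ge0$ we have $x^2q^x\le4/(e\ln q)^2\le(1-q)^{-2}$. So when $R\cap V\ne\emptyset$,

$$q^{|R\cup V|}-q^{|R|+|V|}\le(1-q)\,|R\cap V|\,q^{|R\cup V|}\le\frac{|R\cap V|}{(1-q)\,|R|\,|V|}.$$

When $R\cap V=\emptyset$, the left side is zero. Writing $|R\cap V|=\sum_{i\in R}\mathbf 1\{i\in V\}$, we obtain $d(R)\le\sigma/(1-q)$. Therefore

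$$u-q\le\frac{\sigma}{1-q}\cdot\frac{1-u}{\kappa}\le\frac\sigma\kappa.\qquad∎$$

The error bounds do not involve the number of updates.

**Example:** Put mass $1/4$ on each of $\{a\},\{b\},\{x\},\{x,y\}$, and let $A=\{a\}$ and $C=\{a,b\}$. Learning $C$ at once gives belief $1/2$ in $A$. Ruling out $y$ and then $x$ gives $3/7$, and the opposite order gives $2/5$. The fixed point solves $q=(1+q+q^2)/4$, so $q=(3-\sqrt5)/2\approx0.382$.

The linear dependence on $\sigma_\pi$ cannot be improved. Put mass $1/3$ on each of $\{a\}$ and $\{b\}$, and mass $1/(3r)$ on each of $r$ disjoint pairs outside $C$. Take the layers to be single points. Then $\kappa=1/3$, $\sigma_\pi=1/(6r)$, and $q$ is again $(3-\sqrt5)/2$. The term $t=2$ of (3) alone gives $u-q\ge(q^2-q^3)/(9r)$. ∎

## 3 Gradual updating

For convex $v$ with $v(C)>0$, define the *gradual update*

$$v^*_C(A)=\inf_\rho v_\rho(A),$$

where $\rho$ ranges over all chains to $C$. This is the belief that survives however the evidence is divided up.

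Call $v$ *atomless* if for every event $A$ and every $\epsilon>0$ there is a partition of $S$ whose cells $W$ all satisfy $v(A\cup W)\le v(A)+\epsilon$. For probability functions this is the usual condition. Other examples are the random finite sets of the introduction, and $f\circ\mu$ for a nonatomic probability measure $\mu$ and a continuous convex distortion $f$.

For $A\subseteq C$, let $\Phi(z)=\inf_\pi\phi_\pi(z)$, the infimum being over partitions of $\overline C$. In the spirit of Aumann and Shapley [AS74], $\Phi(z)$ is the value of $A$ together with an evenly spread fraction $z$ of $\overline C$.

**Theorem 3.1:** *Let $v$ be atomless and convex, let $v(C)>0$, and let $A\subseteq C$. For every $\epsilon>0$ there is a partition $\pi_0$ of $\overline C$ such that*

$$|v_\rho(A)-v^*_C(A)|\le\epsilon$$

*for every chain $\rho$ whose layers refine $\pi_0$, in any order. If $\kappa=0$, then $v^*_C(A)=1$. Otherwise $v^*_C(A)$ is the unique solution in $[0,1]$ of $q=\Phi(q)$.*

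**Proof:** We may assume that $\kappa>0$. Write $Y_\pi$ for the random union of cells of $\pi$, each included independently with probability $z$.

*Refinement.* For any event $E$, refining $\pi$ cannot increase $\mathbb E\,v(E\cup Y_\pi)$. Indeed, split one cell into $L$ and $L'$, and let $H$ be the union of $E$ and the other included cells. The expectation falls by

$$z(1-z)\,\mathbb E\big[v(H\cup L\cup L')-v(H\cup L)-v(H\cup L')+v(H)\big]\ge0.$$

Hence $\phi_\pi$ and $q_\pi$ decrease under refinement, and $\Phi$ is convex and nondecreasing.

Let $q=\inf_\pi q_\pi$. Every $\pi$ satisfies $\phi_\pi(q)\ge q$, so $\Phi(q)\ge q$. For each $z>q$, some $\pi$ satisfies $\phi_\pi(z)\le z$, so $\Phi(q)\le\Phi(z)\le z$. Thus $\Phi(q)=q$. The fixed point is unique because $\Phi$ is convex and $\Phi(1)<1$.

*Small Shapley values.* Fix $\delta\in(0,1)$ and take $z=1-\delta$. Choose $\pi_1$ with $\phi_{\pi_1}(z)\le\Phi(z)+\delta^2$. The random event $A\cup Y_{\pi_1}$ takes finitely many values. Since $v$ is atomless, some refinement $\pi_2$ of $\pi_1$ has the property that adjoining one of its cells raises $v$ by at most $\delta^2$ at each of these values.

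Let $\pi$ refine $\pi_2$, and let $L_i$ be a cell of $\pi$. Using the refinement inequality with $E=A\cup L_i$,

$$\mathbb E\,v(A\cup L_i\cup Y_\pi)\le\mathbb E\,v(A\cup L_i\cup Y_{\pi_1})\le\phi_{\pi_1}(z)+\delta^2\le\phi_\pi(z)+2\delta^2.$$

The left side equals $\phi_\pi(z)+(1-z)\,\mathbb E_z\Delta_ig$, so $\mathbb E_z\Delta_ig\le2\delta$. By convexity, $\mathbb E_y\Delta_ig$ is nondecreasing in $y$, and it is at most 1. Integrating over $y$ gives $\sigma_\pi\le3\delta$.

*Conclusion.* By Theorem 2.2, every chain satisfies $v_\rho(A)\ge q$. Suppose the layers of $\rho$ refine both $\pi_2$ and a partition $\pi_3$ with $q_{\pi_3}\le q+\delta$. Then

$$v_\rho(A)\le q+\delta+\sqrt{6\delta/\kappa^3}.$$

Since $\delta$ is arbitrary, the theorem follows. ∎

We now compare gradual updating with other rules. An *updating rule* on a class $\mathcal K$ of capacities assigns a capacity $U(w,B)\in\mathcal K$ to each $w\in\mathcal K$ and each $B$ with $w(B)>0$. We consider two properties.

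**Soundness.** If $Pr$ is consistent with $w$, then $Pr(\cdot|B)$ is consistent with $U(w,B)$.

**Path independence.** If $C\subseteq B$ and $w(C)>0$, then $U(U(w,B),C)$ is defined and equals $U(w,C)$.

Rule (1) is sound but not path independent. Dempster's rule is path independent but not sound, as the three prisoners example in [FH90] shows.

**Theorem 3.2:**

1. *If $v$ is atomless and convex and $v(C)>0$, then $v^*_C$ is an atomless convex capacity. It is a belief function if $v$ is.*
2. *On atomless convex capacities, gradual updating is sound and path independent. Moreover, whenever $v(B\cap C)>0$,*
$$(v^*_B)^*_C=v^*_{B\cap C}=(v^*_C)^*_B.$$
3. *If $U$ is any sound, path-independent rule on any class $\mathcal K$, then $U(v,C)\le v^*_C$ for every convex $v\in\mathcal K$ with $v(C)>0$.*

Thus gradual updating is the greatest sound, path-independent rule on atomless belief functions, and likewise on atomless convex capacities.

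**Proof:** (1) By Theorem 3.1, on any finite family of events $v^*_C$ is a limit of functions $v_\rho$. So F2 shows that it is a convex capacity, and a belief function if $v$ is.

Formula (1) is continuous in $v(A\cap B)$ and $v(A\cup\overline B)$. Hence $v_B$ is atomless, and so is each $v_\rho$. Given $A$ and $\epsilon$, choose $\rho$ with $v_\rho(A)\le v^*_C(A)+\epsilon$. For the cells $W$ of a suitable partition,

$$v^*_C(A\cup W)\le v_\rho(A\cup W)\le v_\rho(A)+\epsilon\le v^*_C(A)+2\epsilon.$$

(2) The one-step chain gives $v^*_C\le v_C$, so soundness follows from F1.

Let $w=v^*_B$. It is carried by $B$, and $w(B\cap C)\ge v(B\cap C)>0$. Updating $w$ along a chain depends only on the intersections of the chain's members with $B$. Chains to $C$ and chains to $B\cap C$ give the same sequences of intersections. Hence $w^*_C=w^*_{B\cap C}$, and we may assume that $C\subseteq B$.

Fix $A\subseteq C$ and $\epsilon>0$. Choose a partition $\pi_0$ of $\overline C$ that refines $\{\overline B,B\setminus C\}$ and serves in Theorem 3.1 for both $v$ and $w$. Let $\tau$ be a sequence of updates that starts from $B$ and removes the cells in $B\setminus C$ one at a time. Removing the cells in $\overline B$ beforehand would not change $w$. Therefore $|w_\tau(A)-w^*_C(A)|\le\epsilon$.

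Now $w_\tau(A)$ is a continuous function of finitely many values of $w$, all denominators being at least $w(C)>0$. By Theorem 3.1 there is a chain $\rho$ to $B$, with layers refining $\pi_0$ on $\overline B$, such that $|(v_\rho)_\tau(A)-w_\tau(A)|\le\epsilon$.

Finally, $\rho$ followed by $\tau$ is a chain to $C$ whose layers refine $\pi_0$. So $|(v_\rho)_\tau(A)-v^*_C(A)|\le\epsilon$. Altogether $|w^*_C(A)-v^*_C(A)|\le3\epsilon$.

(3) Take any chain to $C$, and let $v_k$ be the result of its first $k$ updates by (1). Put $w_0=v$ and $w_k=U(v,B_k)$ for $k\ge1$. Path independence gives $w_k=U(w_{k-1},B_k)$.

Suppose that $w_{k-1}\le v_{k-1}$. Every $Pr$ consistent with $v_{k-1}$ is then consistent with $w_{k-1}$, so soundness gives $Pr(\cdot|B_k)\ge w_k$. By F1, $v_k\ge w_k$. By induction $U(v,C)\le v_\rho$, and we take the infimum over $\rho$. ∎

How much does commutativity cost? A single update leaves implausible events implausible: for $D\subseteq C$, its plausibility function satisfies $Pl_C(D)\le Pl(D)/Bel(C)$. For gradual updating, the matter is decided by the total plausibility of what has been excluded,

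$$\lambda=\sup_\pi\sum_{L\in\pi}Pl(L),$$

where $\pi$ ranges over partitions of $\overline C$. For the random finite sets of the introduction, $\lambda=\mathbb E|F\setminus C|$. Write $Pl^*_C$ for the plausibility function of $Bel^*_C$.

**Theorem 3.3:** *Let $Bel$ be an atomless belief function with $Bel(C)>0$.*

1. *If $\lambda\le1$, then $Pl^*_C(D)\le\sqrt{Pl(D)/Bel(C)}$ for all $D\subseteq C$.*
2. *If $\lambda>1$, there is a $\gamma>0$ such that $Pl^*_C(D)\ge\gamma$ for all $D\subseteq C$ with $Pl(D)>0$. The same lower bound holds for every sound, path-independent rule.*

**Proof:** Let $A=C\setminus D$, so that $\kappa=Pl(D)$. We may assume that $\kappa>0$, and then $Pl^*_C(D)=1-\inf_\pi q_\pi$. Given $\pi$, let $N=|V|$. Then $\mathbb EN=\sum_{L\in\pi}Pl(L)$ and

$$\mathbb Ez^N-\kappa\le\phi_\pi(z)\le\mathbb Ez^N.$$

Suppose that $\lambda\le1$, and put $\beta=Bel(C)=\mathbb P(N=0)$. Since $\sum_{j\ge0}\mathbb P(N>j)=\mathbb EN\le1$,

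$$1-\mathbb Ez^N=(1-z)\sum_{j\ge0}\mathbb P(N>j)z^j\le(1-z)(1-\beta+\beta z).$$

That is, $\mathbb Ez^N\ge z+\beta(1-z)^2$. Taking $z=q_\pi$ gives $\beta(1-q_\pi)^2\le\kappa$, which proves (1).

Suppose that $\lambda>1$, and fix $\pi$ with $\mathbb EN>1$. The function $\mathbb Ez^N$ has value 1 and slope greater than 1 at $z=1$, so $\mathbb E\xi^N\le\xi$ for some $\xi<1$. This $\xi$ does not depend on $D$. We get $q_\pi\le\xi$, so $\gamma=1-\xi$ works. The last assertion follows from Theorem 3.2(3). ∎

**Example:** Two suspects are drawn independently and uniformly from a large population, modelled as $[0,1]$ with Lebesgue measure $\mu$. One of the two is guilty, and nothing is known about which. Thus $Bel(A)=\mu(A)^2$. A detective clears a fraction $t$ of the population, leaving $C$.

Let $A\subseteq C$ have measure $a<1-t$. Then

$$\phi_\pi(z)=(a+tz)^2+z(1-z)\sum_{L\in\pi}\mu(L)^2,$$

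so $\Phi(z)=(a+tz)^2$ and

$$Bel^*_C(A)=\left(\frac{1-\sqrt{1-4at}}{2t}\right)^2.$$

Here $\lambda=2t$, so the threshold is crossed when half the population has been cleared.

Take $t=2/3$, and let $A$ contain 99% of the people who remain. If the detective updates once, her belief in $A$ is about $0.94$. If she updates after each small batch of alibis, it is about $0.24$. No choice of $a<1/3$ raises it above $1/4$. By Theorem 3.2, no sound, path-independent rule does better. ∎

## 4 Conclusions

Rule (1) gives the tightest valid bounds after one observation. Applied in ever smaller steps to an atomless convex capacity, it gives the tightest valid bounds that do not depend on how the observations were grouped or ordered. Below the threshold of Theorem 3.3, the agent can still become nearly certain of an event that omits some plausible outcomes. Above it she cannot, and an agent who needs both soundness and commutativity must store more than an envelope, for instance as in [Chr95].

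The results have three limits. First, gradual updating depends on how the focal sets are spread over the excluded region, so it is not representation independent in the sense of [GH98]. Second, exact order independence uses atomlessness. On a finite space we have the exact description of Theorem 2.1 and the approximate order independence of Theorem 2.2, and the first example shows that the order can matter. Third, every estimate relies on convexity. We do not know whether arbitrary atomless lower envelopes admit a greatest sound, path-independent rule.

## Appendix: Proof of Theorem 2.2 for convex capacities

We follow the multilinear extension through the updates one at a time. Write $u=v_\rho(A)$, $q=q_\pi$, $\sigma=\sigma_\pi$, and abbreviate $J\cup\{k\}$ to $J+k$.

Let $v_k$ be the capacity after $k$ updates. For $J\subseteq\{k+1,\dots,n\}$, put

$$g_k(J)=v_k\Big(A\cup\bigcup_{i\in J}L_i\Big),\qquad D_k(J)=g_{k-1}(J+k)-g_{k-1}(J).$$

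Thus $g_0=g$ and $g_n=u$. By F2, each $g_k$ is nondecreasing and supermodular. Hence $D_k$ and each $\Delta_jg_k$ are nonnegative and nondecreasing.

Formula (1) says that $g_k(J)=g_{k-1}(J)/(1-D_k(J))$. Equivalently, for every $z$,

$$(1-z)g_{k-1}(J)+z\,g_{k-1}(J+k)-z=(1-D_k(J))\,(g_k(J)-z).\tag{4}$$

Taking $z=g_k(J)$ shows that $g_k(J)$ is an average of two values of $g_{k-1}$. By induction, $g_k\le1-\kappa$, and so $D_k\le1-\kappa$.

**An identity.** Let

$$\phi_k(z)=\mathbb E_zg_k,\qquad I_k(z)=\mathbb E_zD_k,\qquad c_k(z)=\mathrm{Cov}_z(D_k,g_k).$$

Taking expectations in (4) gives $\phi_k-z=(\phi_{k-1}-z+c_k)/(1-I_k)$. Put $\Gamma(z)=\prod_{k=1}^n(1-I_k(z))^{-1}$, which is positive and nondecreasing. Iterating,

$$u-z=\Gamma(z)\,(\phi_\pi(z)-z)+\sum_{k=1}^nc_k(z)\prod_{j\ge k}(1-I_j(z))^{-1}.\tag{5}$$

At $z=1$ the covariances vanish, so

$$\Gamma(1)=(1-u)/\kappa\le1/\kappa.\tag{6}$$

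**Shapley values stay small.** Fix $j>k$ and $J\subseteq\{k+1,\dots,n\}\setminus\{j\}$, and let $b=g_k(J+j)$. Apply (4) with $z=b$ at $J+j$ and at $J$, and subtract:

$$(1-D_k(J))\,\Delta_jg_k(J)=(1-b)\,\Delta_jg_{k-1}(J)+b\,\Delta_jg_{k-1}(J+k).$$

The right side does not decrease if $b$ is replaced by any $y\in[1-\kappa,1]$, since $b\le1-\kappa$. Also $D_k(J)\le I_k(1)$. For such $y$, therefore,

$$\mathbb E_y\Delta_jg_k\le\frac{\mathbb E_y\Delta_jg_{k-1}}{1-I_k(1)}.$$

Iterating and using (6), we get $\mathbb E_y\Delta_jg_k\le\kappa^{-1}\mathbb E_y\Delta_jg$ for these $y$. A nondecreasing function has average over $[0,1]$ at most its average over $[1-\kappa,1]$. Hence

$$\int_0^1\mathbb E_y\Delta_jg_k\,dy\le\frac1\kappa\int_{1-\kappa}^1\mathbb E_y\Delta_jg_k\,dy\le\frac{\sigma}{\kappa^2}.\tag{7}$$

**The covariances.** We use the standard interpolation formula for a covariance. Let $J\subseteq\{k+1,\dots,n\}$ be random with density $z$. Obtain $J^s$ by independently keeping each coordinate of $J$ with probability $s$ and resampling it otherwise. Differentiating $\mathbb E[D_k(J)g_k(J^s)]$ in $s$, one coordinate at a time, gives

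$$c_k(z)=z(1-z)\int_0^1\sum_{j>k}\mathbb E\big[\Delta_jD_k(J)\,\Delta_jg_k(J^s)\big]\,ds.$$

All the terms are nonnegative, so $c_k\ge0$.

Given $J$, the coordinates of $J^s$ are independent, and each is present with probability at most $y=z+s(1-z)$. Since $\Delta_jg_k$ is nondecreasing, $\mathbb E[\Delta_jg_k(J^s)\mid J]\le\mathbb E_y\Delta_jg_k$. Substitute $dy=(1-z)\,ds$, and use (7) together with $I_k'(z)=\sum_{j>k}\mathbb E_z\Delta_jD_k$. We obtain

$$0\le c_k(z)\le\frac{\sigma}{\kappa^2}\,I_k'(z).\tag{8}$$

**The two bounds.** At $z=q$, the first term on the right of (5) vanishes and the sum is nonnegative. Thus $u\ge q$.

For $z\ge q$, the first term is at most zero. By (8),

$$u-z\le\frac{\sigma}{\kappa^2}\,\Gamma(z)\sum_kI_k'(z)\le\frac{\sigma}{\kappa^2}\,\Gamma'(z),$$

since $\Gamma'=\Gamma\sum_kI_k'/(1-I_k)$. Integrating from $q$ to $u$ and using (6),

$$\frac{(u-q)^2}{2}\le\frac{\sigma}{\kappa^2}\,\Gamma(1)\le\frac{\sigma}{\kappa^3}.\qquad∎$$
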